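# A Second-Moment Proof of the Regret Bound for Multiplayer Information Asymmetric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Lu introduced a linear contextual bandit in which $m$ players, each with $K$ actions, choose a joint arm without communicating. They state the regret bound $O(mK^{2m}L^d\sqrt T\log T)$ for two algorithms: `LinUCB-B`, for private rewards, and `ETC`, for private rewards and hidden actions. We give a short, self-contained proof of the bound for `LinUCB-B`, with the algorithm and its tuning unchanged. The proof uses no confidence sets or exponential tail bounds, and the noise only needs bounded variance. For `ETC` the statement is false: we exhibit an instance with linear regret. The two lemmas behind our proof show that a modified algorithm attains the claimed bound in that setting, with a smaller power of $\log T$.

## 1 Introduction

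In a multi-armed bandit, a learner repeatedly selects an arm and is judged by its regret, the reward lost by not selecting the best one. In the linear contextual version, every arm comes with a fresh vector in each round, and its mean reward is an unknown linear function of that vector. A standard algorithm is LinUCB [6], which adds an exploration bonus to a ridge regression estimate.

Chang and Lu [5] replace the learner by a team. Each player controls one coordinate of a joint arm, and the players cannot communicate once play begins. If the reward is common to all players, a shared tie-breaking rule reduces the problem to that of one learner. Private rewards are harder, because the players then hold different estimates. For contexts drawn from a fixed bounded density, the main result of [5] is the bound

$$R_T=O\big(mK^{2m}L^d\sqrt T\log T\big).\tag{1}$$

It is stated for `LinUCB-B` when actions are observed [5, Theorem 3], and for `ETC` when they are hidden [5, Theorem 4].

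**Our Contribution.** We prove (1) for `LinUCB-B` (Theorem 1). The argument in [5] combines the self-normalized concentration theorem of [1], a Courant–Fischer analysis of confidence ellipsoids, a separation event for all pairs of arms, and optimism. It also has a gap, described in Section 2.1. Our proof bounds the expected regret of each round directly. It needs one application of Fubini's theorem (Lemma 5) and three telescoping sums (Lemma 6), all proved here. The constant depends on the fixed context distribution, and Proposition 2 shows that it cannot be made independent of $L$.

The statement about `ETC` cannot be proved, because that algorithm can have linear regret (Proposition 3). We prove (1) in the same setting for a different algorithm, in which each player keeps learning from the rounds that have a clear winner (Theorem 4).

**Related Works.** The asymmetric feedback models come from [4]. Recent work treats heavy-tailed rewards [7] and Lipschitz rewards [13]. We know of no other proof or correction of (1). The idea that a bounded density makes near ties rare, and so keeps the players coordinated, is from [5]. Coordination from nearby private estimates is also studied in [3], in a collision model.

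Our tools come from the single-learner literature. The recursion for the noise and the log-determinant bound go back to Lai and Wei [10]; the latter is now called the elliptical potential lemma [1]. The principle that a margin condition makes regret quadratic in the estimation error appears in Goldenshluger and Zeevi [8]. That random contexts supply their own exploration is the theme of [2, 9]. Closest to Lemma 5 is Li, Yang and Narisetty [11], who use anti-concentration for both the margin and the conditioning of the design. Exposing all arms but one is the device behind the isolation lemma [12]. We claim no novelty for these tools, only for their use in the multiplayer problem.

## 2 Preliminary

There are $m$ players with $K\ge2$ actions each, giving $N=K^m$ joint arms. The horizon is $T\ge3$. In round $t$, all players see a context $x_{t,a}\in\mathbb R^d$ for every joint arm $a$. As in [5], the contexts are independent draws from a density that is bounded by $M$ and supported in $\{\|x\|\le L\}$. Each player then chooses one coordinate of the joint arm $a_t$.

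Let $r^i_{t,a}$ be the reward that player $i$ receives if $a_t=a$. The rounds, each consisting of its contexts and all these potential rewards, are independent. Given the contexts, $r^i_{t,a}$ has mean $\langle\theta,x_{t,a}\rangle$ and variance at most $\sigma^2$. This includes the binary and sub-Gaussian rewards of [5]. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a\langle\theta,x_{t,a}-x_{t,a_t}\rangle .$$

Put $s=\|\theta\|$, so that $\Delta_t\le2Ls$. We assume $s>0$, since otherwise there is no regret. We keep the names of the two settings with private rewards.

**Problem B.** Player $i$ observes $a_t$ and its own reward.

**Problem C.** Player $i$ observes only its own action and its own reward.

We write $\mathcal F_t$ for the σ-field of the rounds before $t$, and $\mathbb E_t,\mathbb P_t$ for conditioning on it. We write $\mathcal X$ for the σ-field of all contexts. The notation $\lesssim$ hides constants that depend only on $d,L,M,s,\sigma$ and the constant $\alpha_0$ in Theorem 1. They never depend on $m$, $K$ or $T$.

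### 2.1 Challenges in the Contextual Bandit Setting

When the players aim at different joint arms, their coordinates can combine into an arbitrarily poor arm. In [5], the probability of this is bounded by a multiple of $K^{2m}\beta_T/\lambda$, where $\lambda$ is the ridge parameter and $\sqrt{\beta_T}$ is the confidence radius. Their proof takes $\sqrt{\beta_T}\ge L\sqrt\lambda$, so this ratio does not tend to zero. The display that bounds $P(G_t^c)$ keeps only the logarithmic part of $\beta_T$, and the proofs of both theorems rely on that display.

We instead separate the errors that the players share from those they do not. In Problem B, the ridge bias and the bonus are the same for everyone. Only the reward noise can cause disagreement, and its effect is much smaller.

## 3 Main Results

### 3.1 LinUCB

In each round a player records a context and a reward $(z_t,r_t)$, or records nothing, which we write as $(z_t,r_t)=(0,0)$. For $\lambda\ge1$, define

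$$V_t=\lambda I+\sum_{k<t}z_kz_k^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{k<t}z_kr_k,\qquad w_t(x)=\sqrt{x^\top V_t^{-1}x}.$$

The LinUCB index with bonus weight $\alpha$ is

$$p_t(x)=\langle\hat\theta_t,x\rangle+\alpha w_t(x).$$

A superscript $i$ marks the quantities of player $i$. The *favorite* of player $i$ is the joint arm maximizing $p^i_t(x_{t,a})$, with ties broken by a fixed common order.

### 3.2 Asymmetry in Rewards

> **Algorithm 1: `LinUCB-B` [5].** Set $\lambda=\sqrt T$. In each round, player $i$ plays coordinate $i$ of its favorite, observes $a_t$, and records $(x_{t,a_t},r^i_{t,a_t})$.

The weight $\alpha=\sqrt{\beta_T}$ in [5] is $O(sT^{1/4})$ in the text, $LT^{1/4}+O(\sqrt{\log T})$ in the proof, and $T^{1/4}$ in the experiments. The following statement covers all three.

**Theorem 1** (Theorem 3 of [5]). *Fix $\alpha_0>0$. In Problem B, `LinUCB-B` with any $0\le\alpha\le\alpha_0T^{1/4}$ satisfies*

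$$R_T\lesssim mK^{2m}L^d\sqrt T\log T.$$

Because the context distribution is fixed, the factor $L^d$ is a constant, and we do not track it in the proof. One might read (1) as also claiming that $L^d$ captures the whole dependence on $L$. That reading is false.

**Proposition 2.** *Let $m=K=2$, $d=5$, $M=s=1$ and $\sigma=0$. There is a sequence of instances and horizons along which `LinUCB-B`, with any $\alpha\ge T^{1/4}$, has $R_T/(L^d\sqrt T\log T)\to\infty$.*

All proofs are in the supplementary material.

### 3.3 Asymmetry in Both Rewards and Actions

The algorithm `ETC` of [5] sets $\lambda=\sqrt T$ and plays a fixed joint arm for $\sqrt T$ rounds, recording each one. Afterwards the players follow their favorites and record nothing.

**Proposition 3.** *For every $m$ and $K\ge2$, there is a fixed instance with a bounded context density and Bernoulli rewards on which `ETC` has $\liminf_{T\to\infty}R_T/T>0$, however the weight $\alpha\ge0$ is chosen.*

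So Theorem 4 of [5] requires a change of algorithm. We let the players keep learning after the exploration phase. A player cannot see which arm produced its reward. However, if its favorite leads by a wide margin, it can expect the other players to have the same favorite.

For a function $f$, let $\operatorname{gap}_t(f)$ be the largest minus the second largest of the $N$ values $f(x_{t,a})$.

> **Algorithm 2: explore then filter.** Set $\lambda=1$, $\alpha=0$, $n=\lceil N^2\sqrt T\log^{3/4}T\rceil$ and $\tau=1/(N\log^{1/4}T)$.
>
> 1. In rounds $t\le n$, the players play a fixed joint arm. Each records its context and their own reward.
> 2. In rounds $t>n$, player $i$ plays coordinate $i$ of its favorite. If $\operatorname{gap}_t(p^i_t)\ge\tau\|\hat\theta^i_t\|$, it records the context of its favorite and the reward it received. Otherwise it records nothing.

**Theorem 4.** *In Problem C, Algorithm 2 satisfies*

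$$R_T\lesssim mK^{2m}\sqrt T\log^{3/4}T.$$

*In particular, it satisfies (1).*

The algorithm uses no signaling and needs no knowledge of $L$, $M$, $s$ or $\sigma$.

## 4 Conclusions and Future Work

The bound of Chang and Lu for `LinUCB-B` holds and follows from second moments alone. Their bound for Problem C fails for `ETC`, but it is attained by players who keep learning from rounds with a clear winner. We have not determined whether the factor $K^{2m}$ or the logarithms are necessary.

## 5 Supplementary Material

### 5.1 Anti-Concentration and Moment Lemmas

Let $\rho$ be $M$ times the volume of a $(d-1)$-dimensional ball of radius $L$, with $\rho=M$ if $d=1$. Say that a continuous $f:\mathbb R^d\to\mathbb R$ has *slope* $\kappa>0$ if, for some unit vector $u$, we have $f(x+hu)-f(x)\ge\kappa h$ for all $x$ and all $h\ge0$.

**Lemma 5.** *If $f$ has slope $\kappa$, then for every interval $J$ and every $\varepsilon\ge0$,*

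$$\mathbb P\big(f(x_{t,a})\in J\big)\le\rho|J|/\kappa,\qquad \mathbb P\big(\operatorname{gap}_t(f)\le\varepsilon\big)\le N\rho\varepsilon/\kappa .$$

*Proof.* Each line parallel to $u$ meets $f^{-1}(J)$ in a set of length at most $|J|/\kappa$, so Fubini's theorem gives the first bound. If the gap is at most $\varepsilon$, then some arm $a$ has $f(x_{t,a})-\max_{b\ne a}f(x_{t,b})\in[0,\varepsilon]$. Condition on the contexts of the other arms, apply the first bound, and sum over $a$. ∎

Round $t$ is independent of $\mathcal F_t$. The lemma therefore also holds under $\mathbb P_t$ when $f$, $J$ and $\varepsilon$ depend on the past.

Now consider records as in Section 3.1. Call them *valid* if each $(z_t,r_t)$ is either $(0,0)$ or $(x_{t,a},r^i_{t,a})$, where the choice, including that of $a$, depends only on $\mathcal F_t$ and the current contexts. Put

$$\eta_t=r_t-\langle\theta,z_t\rangle,\qquad S_t=\sum_{k<t}z_k\eta_k,\qquad Q_t=S_t^\top V_t^{-1}S_t,\qquad v_t=\operatorname{tr}V_t^{-1}.$$

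From the definitions and $\|V_t^{-1}\|\le v_t$, we have

$$\hat\theta_t=\theta-\lambda V_t^{-1}\theta+V_t^{-1}S_t,\qquad \|V_t^{-1}S_t\|\le\sqrt{v_tQ_t},\qquad w_t(x)\le\sqrt{v_t}\,\|x\|.\tag{2}$$

**Lemma 6.** *Let $\Lambda=1+L^2$ and $D=\Lambda d\log(1+TL^2)$. Valid records satisfy the following.*

*(a) $\sum_{t\le T}w_t(z_t)^2\le D$.*

*(b) $\mathbb E[Q_\zeta\mid\mathcal X]\le\sigma^2D$ for every $(\mathcal F_t)$-stopping time $\zeta\le T$.*

*(c) If every round $t$ is recorded with $\mathbb P_t$-probability at least $1/2$, then $\mathbb Ev_t\lesssim N^2/t$.*

*Proof.* Write $w=w_t(z_t)$. Since $\lambda\ge1$, we have $1+w^2\le\Lambda$.

(a) We have $w^2\le(1+w^2)\log(1+w^2)\le\Lambda\log(\det V_{t+1}/\det V_t)$. Sum over $t$ and use $\det V_{T+1}/\det V_1\le(1+TL^2)^d$.

(b) Since $V_{t+1}^{-1}\preceq V_t^{-1}$,

$$Q_{t+1}-Q_t\le2\eta_t\,z_t^\top V_t^{-1}S_t+\eta_t^2w^2 .$$

Given $\mathcal F_t$ and $\mathcal X$, the right side has mean at most $\sigma^2w^2$. Sum over $t<\zeta$ and apply (a).

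(c) Fix a unit vector $u$. By Lemma 5 and a union bound, with probability at least $3/4$ all $N$ contexts satisfy $|\langle u,x_{t,a}\rangle|\ge1/(8N\rho)$. So $z_t$ satisfies this inequality with $\mathbb P_t$-probability at least $1/4$. Hence $\mathbb E_tz_tz_t^\top\succeq cI$ with $c=(16N\rho)^{-2}$, and in particular $c\le L^2$.

Put $\gamma=c/(d\Lambda)$. The Sherman–Morrison formula gives

$$\mathbb E_t[v_t-v_{t+1}]=\mathbb E_t\frac{z_t^\top V_t^{-2}z_t}{1+w^2}\ge\frac c\Lambda\operatorname{tr}V_t^{-2}\ge\gamma v_t^2 .$$

By Jensen's inequality, $\bar v_t=\mathbb Ev_t$ satisfies $\bar v_t-\bar v_{t+1}\ge\gamma\bar v_t^2\ge\gamma\bar v_t\bar v_{t+1}$. That is, $1/\bar v_{t+1}\ge1/\bar v_t+\gamma$. As $1/\bar v_1=\lambda/d\ge\gamma$, we obtain $\bar v_t\le1/(\gamma t)$. ∎

### 5.2 Proofs of Main Theorems

**Proof of Theorem 1.** Every player records $z_t=x_{t,a_t}$ in every round. So Lemma 6 applies to each player, and $V_t$, $v_t$, $w_t$ are common to all. Define the noiseless index and a bound on the noise by

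$$q_t(x)=\langle\theta-\lambda V_t^{-1}\theta,x\rangle+\alpha w_t(x),\qquad \nu_t=\sum_{i=1}^m\sqrt{v_tQ^i_t}.$$

By (2), $|p^i_t-q_t|\le L\nu_t$ at every context, for every player $i$.

*Rounds where the favorites differ.* In such a round, $\operatorname{gap}_t(q_t)\le2L\nu_t$. The norm $w_t$ is $\sqrt{v_t}$-Lipschitz, so $q_t$ increases along $\theta/s$ at rate at least $s-\lambda sv_t-\alpha\sqrt{v_t}$. Fix a constant $\delta>0$ with $s\delta+\alpha_0\sqrt\delta\le s/2$. Then either $\sqrt T\,v_t>\delta$, or $q_t$ has slope $s/2$ and Lemma 5 applies. In both cases,

$$\mathbb P_t(\text{the favorites differ})\le\frac{\sqrt T\,v_t}{\delta}+\frac{4N\rho L\nu_t}{s}.\tag{3}$$

Each such round costs at most $2Ls$.

*Rounds where the favorites agree.* Here $a_t$ is the common favorite, so $q_t(x_{t,b})\le q_t(z_t)+2L\nu_t$ for every arm $b$. Taking $b$ to be the best arm gives $\Delta_t\le\alpha w_t(z_t)+2L(\lambda sv_t+\nu_t)$. Therefore

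$$\Delta_t\le4L(\lambda sv_t+\nu_t)\qquad\text{or}\qquad 0<\Delta_t\le2\alpha w_t(z_t).\tag{4}$$

To handle the second case, let $y_b$ be the context of the players' common favorite when arm $b$ is deleted from round $t$. Put $y_b=0$ if their favorites would then differ. In the second case the best arm $b$ is not $a_t$, so $y_b=z_t$. The regret from this case is thus at most

$$\sum_b2\alpha w_t(y_b)\,\mathbf 1\big\{0<\langle\theta,x_{t,b}-y_b\rangle\le2\alpha w_t(y_b)\big\}.$$

Given $\mathcal F_t$, the vector $y_b$ is independent of $x_{t,b}$. By Lemma 5, the conditional mean of this sum is at most

$$\frac{4\rho\alpha^2}{s}\,\mathbb E_t\sum_bw_t(y_b)^2\le\frac{4\rho\alpha^2}{s}\Big(N\,\mathbb E_tw_t(z_t)^2+mL^2v_t\Big).\tag{5}$$

For the last inequality, note that deleting an arm $b$ that is nobody's favorite changes no favorite, so that $y_b\in\{z_t,0\}$. At most $m$ other arms remain, and for each of them $w_t(y_b)^2\le L^2v_t$ by (2).

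*Summation.* Since $\lambda=\sqrt T$ and $\alpha^2\lesssim\sqrt T$, the bounds (3)–(5) give

$$\mathbb E\Delta_t\lesssim m\sqrt T\,\mathbb Ev_t+N\,\mathbb E\nu_t+N\sqrt T\,\mathbb Ew_t(z_t)^2 .$$

Lemma 6(b,c) and Cauchy–Schwarz give $\mathbb Ev_t\lesssim N^2/t$ and $\mathbb E\nu_t\lesssim mN\sqrt{(\log T)/t}$. Sum over $t$, using Lemma 6(a) for the last term:

$$R_T\lesssim mN^2\sqrt T\log T+mN^2\sqrt{T\log T}+N\sqrt T\log T\lesssim mK^{2m}\sqrt T\log T.\qquad∎$$

**Proof of Theorem 4.** We may assume that $n<T$ and $\log^{1/4}T\ge2\rho$, since otherwise the trivial bound $R_T\le2LsT$ suffices.

Consider an *ideal run* on the same contexts and potential rewards, in which after round $n$ each player is handed the reward of its own favorite. All quantities below refer to this run, whose records are valid. By Lemma 5, a player skips round $t$ with $\mathbb P_t$-probability at most $N\rho\tau\le1/2$; it never skips if $\hat\theta^i_t=0$. So Lemma 6 applies to each player.

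Put $e_t=\max_i\|\hat\theta^i_t-\theta\|$. Since $\lambda=1$, we have $\|(V^i_t)^{-1}\theta\|^2\le v^i_ts^2$, and (2) gives

$$e_t^2\le2\sum_{i=1}^mv^i_t\,(s^2+Q^i_t).\tag{6}$$

*Regret of the ideal run.* By (6), Lemma 6 and Cauchy–Schwarz, $\mathbb Ee_t\lesssim mN\sqrt{(\log T)/t}$. In a round $t>n$, every favorite is the best arm unless $\operatorname{gap}_t(\langle\theta,\cdot\rangle)\le2Le_t$. By Lemma 5, this exception has probability at most $2N\rho L\,\mathbb Ee_t/s$. The ideal run therefore has regret $\lesssim n+mN^2\sqrt{T\log T}$.

*Comparison with the real run.* Let $\varepsilon=\tau s/(5L+1)$. Suppose that $e_t\le\varepsilon$ and that player $i$ records round $t>n$. As $\tau\le1$, its favorite leads by at least $\tau(s-\varepsilon)\ge5L\varepsilon$. Passing to another player's estimate changes this lead by at most $4L\varepsilon$. So all players have the same favorite, that arm is played, and player $i$ receives the reward that the ideal run hands it. By induction on $t$, the two runs have the same records and actions whenever $e_t\le\varepsilon$ for all $n<t\le T$.

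Let $\zeta$ be the first $t\in(n,T]$ with $e_t>\varepsilon$, or $T$ if there is none. We have $v^i_\zeta\le v^i_{n+1}$, and $v^i_{n+1}$ is $\mathcal X$-measurable. Markov's inequality, (6) and Lemma 6(b,c) give

$$\mathbb P(\text{the runs differ})\le\mathbb P(e_\zeta>\varepsilon)\le\frac{2(s^2+\sigma^2D)}{\varepsilon^2}\sum_{i=1}^m\mathbb Ev^i_{n+1}\lesssim\frac{mN^2\log T}{n\tau^2}.$$

On this event the regret is at most $2LsT$. Hence

$$R_T\lesssim n+mN^2\sqrt{T\log T}+\frac{mN^2T\log T}{n\tau^2}\lesssim mN^2\sqrt T\log^{3/4}T.\qquad∎$$

### 5.3 Counterexamples

The proofs above do not use this subsection.

**Proof of Proposition 3.** Take $d=2$, $L=3$, $\theta=(3/4,1/4)$ and Bernoulli rewards. Let the contexts be uniform on the union of two discs of small radius $r$, centered at $(1,0)$ and $(0,2)$. Put $\Sigma=\mathbb Exx^\top$ and $H=I+\Sigma$.

The ridge parameter and the exploration length are both $\sqrt T$, up to rounding. By the law of large numbers, the quantities frozen at the end of exploration satisfy

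$$V/\sqrt T\to H,\qquad \hat\theta^i\to\bar\theta=H^{-1}\Sigma\theta$$

in probability. In the limit $r\to0$, we have $H=\operatorname{diag}(3/2,3)$ and $\bar\theta=(1/4,1/6)$, which gives these values.

| $x$ | $\langle\theta,x\rangle$ | $\langle\bar\theta,x\rangle$ | $x^\top H^{-1}x$ |
|---|---|---|---|
| $(1,0)$ | $3/4$ | $1/4$ | $2/3$ |
| $(0,2)$ | $1/2$ | $1/3$ | $4/3$ |

The worse point has both the larger estimate and the larger bonus. Fix $r>0$ so small that these strict inequalities hold between the two closed discs, all means lie in $(0,1)$, and means from different discs differ by at least $1/8$.

With probability tending to one, every player then ranks the whole second disc above the whole first disc, for every $\alpha\ge0$. In each later round, with probability $N2^{-N}$, exactly one arm has its context in the second disc. All players then choose that arm and lose at least $1/8$. Hence $\liminf R_T/T\ge N2^{-N}/8$. ∎

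**Proof of Proposition 2.** Let $\ell$ be a large integer, and take $T=\ell^{39}$, $L=3\ell$ and $\theta=(1,0,0,0,0)$. Define

$$U=[0,\ell^{-6}]\times[-\ell,\ell]^4,\qquad W=[\tfrac12,1]\times[-\ell^{-3},\ell^{-3}]\times[-\ell,\ell]^3 .$$

Each context is uniform on $U$ with probability $\ell^{-2}$, and uniform on $W$ otherwise. The density is at most $1$. Rewards are noiseless, so the players share one index $p_t$. Write $\alpha=gT^{1/4}$ with $g\ge1$.

Since $L^5\sqrt T\log T=O(\ell^{24.5}\log\ell)$, it suffices to show that $R_T=\Omega(T\ell^{-14})=\Omega(\ell^{25})$. We may assume $R_T\le T\ell^{-14}$.

All four contexts lie in $U$ with probability $\ell^{-8}$. In any other round, playing a context from $U$ costs at least $1/4$. So the expected number of plays from $U$ is at most $T\ell^{-8}+4R_T\le2T\ell^{-8}$, and

$$\mathbb E(V_t)_{22}\le\sqrt T+T\ell^{-6}+2T\ell^{-8}\ell^2\le4\ell^{33}.$$

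For each $t$, the event $(V_t)_{22}\le9\ell^{33}$ thus has probability at least $1/2$. Condition on a past in this event.

Let $p_{\max}$ be the maximum of $p_t$ on the cube $\Gamma=\{0\}\times[-\ell,\ell]^4$. Averaging $p_t$ over the two points $(0,\pm\ell,0,0,0)$, and using $(V_t^{-1})_{22}\ge1/(V_t)_{22}$, gives $p_{\max}\ge g\ell^{-5.75}/3$. Since $p_t$ is subadditive and positively homogeneous, a shift by a vector in $\Gamma/4$ changes it by at most $p_{\max}/4$. Also $\|\hat\theta_t\|\le1$ and $\alpha w_t(x)\le g\|x\|$. So the first coordinate of a point of $U$ affects its index by at most $2g\ell^{-6}=o(p_{\max})$.

With probability $\Omega(\ell^{-8})$, all four contexts lie in $U$ and are placed as follows.

- One has first coordinate at most $\ell^{-6}/3$, and its other coordinates are within $\ell/4$ of those of a fixed maximizer of $p_t$ on $\Gamma$.
- The other three have first coordinate at least $2\ell^{-6}/3$, and their other coordinates are within $\ell/4$ of zero.

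The first context has index at least $(3/4-o(1))p_{\max}$, and the others have index at most $(1/4+o(1))p_{\max}$. The first is therefore played, at a loss of at least $\ell^{-6}/3$. Thus $\mathbb E\Delta_t=\Omega(\ell^{-14})$ uniformly in $t$, as required. ∎
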